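# Computing Probabilistic Explanations for Models with an Additive Bottleneck: A Quasi-Polynomial Meta-Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic explanation fixes some features so that a model returns a given class on most completions. Smallest explanations are hard to compute, and efficient algorithms are known only for narrow families, such as linear models and models with few rules.

We give an approximation scheme for every model that applies an *arbitrary* function to a sum of polylogarithmic bit length, where the summands are computed by a circuit of bounded rank-width. The algorithm is deterministic and runs in quasi-polynomial time. Its explanation is no larger than the optimum and misses the probability threshold by at most $\varepsilon$. The result covers neural networks of any depth with a narrow first layer, ensembles of any size whose features interact with bounded treewidth, and circuits of bounded rank-width with a bounded number of symmetric gates. Under the Exponential Time Hypothesis, quasi-polynomial time is necessary even for one neuron with a tabulated activation. The loss of $\varepsilon$ is also necessary: the exact problem is NP-hard for OBDDs of width five, which answers a question of Ordyniak, Rychlicki, and Szeider.

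## 1 Introduction

A formal explanation of a classifier's decision is a set of feature values that forces the decision. Such sets tend to be large. *Probabilistic explanations* (Wäldchen et al. 2021; Izza et al. 2023) can be much smaller, because they only require the decision on a fraction $\gamma$ of the completions. Finding a smallest one combines search with counting, and it is NP-hard already for decision trees (Arenas et al. 2022).

For $\gamma=1$, Ordyniak et al. (2024) derived many tractability results from one meta-theorem about circuits of bounded rank-width. Ordyniak, Rychlicki, and Szeider (2026) observed that this tool cannot do the counting needed for $\gamma<1$. They used a different method to prove fixed-parameter tractability for decision trees, sets, and lists. Their method relies on the features falling into boundedly many types. They asked whether the results for ordered binary decision diagrams (OBDDs) and ensembles also extend. Behind this lies a broader question: is there a meta-theorem for probabilistic explanations?

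We show that bounded width does not suffice for exact solutions, even for OBDDs. We therefore allow an error $\varepsilon$ in the threshold, and no error in the size. With this slack, linear models can be explained efficiently (Subercaseaux, Arenas, and Meel 2025), while general decision trees remain hard (Kozachinskiy 2023).

Our main result is a meta-theorem for this setting. It applies to *pooled circuits*, which add up the weights of the true gates of a circuit in an abelian group of order $N$ and pass the sum to an arbitrary read-out function. For $n$ gates and bounded rank-width, the running time is

$$\exp\big(\log^{O(1)}(nN)/\varepsilon^2\big).$$

The read-out need not be monotone, smooth, or a threshold. It can be all the remaining layers of a neural network. The bound does not depend on the size of the explanation.

The main technical step is a *sketch* of polylogarithmic length for distributions on the group. In a sum of $n$ independent random variables, every summand can be replaced at once by another with the same sketch, and the expected read-out barely changes. Approximating each summand separately would require accuracy $1/n$. We instead approximate the convolution powers $a,a^2,a^4,\dots$ of each summand $a$ to inverse polylogarithmic accuracy. An entropy argument shows that this is enough.

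## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$.

**Examples and Models.** An *example* assigns $0$ or $1$ to each feature in a set $F$. A *partial example* $\tau$ may also assign $*$, which leaves the feature free. Its *size* $|\tau|$ is the number of features that are not free. A *completion* of $\tau$ is an example that agrees with $\tau$ on those features. A *model* $M$ maps examples to $\{0,1\}$.

**Circuits and OBDDs.** A *circuit* is a directed acyclic graph whose sources are the features and whose other vertices are AND, OR, and NOT gates. We count the features as gates, and $\mathrm{val}(g,e)$ is the value of gate $g$ on example $e$. A circuit with a designated output gate is a model. Where stated, we also allow *symmetric gates*, whose value is any given function of the number of true in-neighbours. A *majority gate* compares this number with a given threshold. An *OBDD* of width $w$ reads each feature once, in a fixed order, and has at most $w$ states at each step.

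**Pooled Circuits.** A *pooled circuit* is a tuple $M=(D,G,\omega,\varphi)$. Here $D$ is a circuit with $n\ge2$ gates, $G$ is an abelian group of order $N\ge2$ given as a product of cyclic groups, $\omega:V(D)\to G$ assigns weights, and the *read-out* $\varphi:G\to\{0,1\}$ is given as a table. The classification is

$$M(e)=\varphi\Big(\sum_{g\in V(D)}\mathrm{val}(g,e)\,\omega(g)\Big).$$

We call the argument of $\varphi$ the *pooled sum* of $e$.

**Rank-Width.** Let $A$ be the adjacency matrix of $D$ over $\mathrm{GF}(2)$. For $X\subseteq V(D)$ with complement $\bar X$, put

$$\mathrm{cr}(X)=\mathrm{rank}\,A[X,\bar X]+\mathrm{rank}\,A[\bar X,X].$$

A *layout* is a rooted binary tree whose leaves are the gates. We write $X_v$ for the set of leaves below a node $v$. The *width* of the layout is $\max_v\mathrm{cr}(X_v)$, and the *rank-width* of $D$ is the least width of a layout. This is the bi-rank-width of Kanté and Rao (2013).

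The function $\mathrm{cr}$ is symmetric and submodular, and $\mathrm{cr}(\emptyset)=0$. For every integer-valued function with these properties, a layout of minimum width $r$ can be found in time $n^{O(r+1)}$ (Oum and Seymour 2007).

Treewidth $t$ implies rank-width at most $2t+2$. Indeed, attach each gate as a leaf to a bag containing it, and make the tree binary by duplicating bags. The arcs across each cut are then covered by one bag, so both matrices have rank at most $t+1$.

## 3 Probabilistic Explanations

The *precision* of $\tau$ for a class $c$ is the fraction of its completions that $M$ classifies as $c$. The other completions are its *outliers*. We use the three explanation types of Ordyniak, Rychlicki, and Szeider (2026). For a threshold $\gamma$:

- A *local abductive explanation* for an example $e$ is a restriction of $e$ with precision at least $\gamma$ for $M(e)$.
- A *global abductive explanation* for $c$ is a partial example with precision at least $\gamma$ for $c$.
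- A *global contrastive explanation* for $c$ is a partial example with precision at least $\gamma$ for $1-c$.

The problems $\mathrm{LAXP}_P$, $\mathrm{GAXP}_P$, and $\mathrm{GCXP}_P$ ask for a smallest explanation of the respective type. Below, $X$ stands for any of LAXP, GAXP, and GCXP. The problem $X_O$ replaces the condition on the precision by a bound $\delta$ on the number of outliers. Our algorithm solves the following relaxation.

> **APPROXIMATE $X_P$**
>
> INSTANCE: An instance of $X_P$ with threshold $\gamma$, and a rational $\varepsilon\in(0,1)$.
>
> TASK: Find an explanation for threshold $\gamma-\varepsilon$ that is no larger than any explanation for threshold $\gamma$. If there is no explanation for $\gamma$, the algorithm may report this instead.

## 4 Parameters and Overview of Results

The parameters are the rank-width $r$, the bit length $L=\log_2(nN)$, and the slack $\varepsilon$. We write ETH for the Exponential Time Hypothesis. All results hold for all three explanation types.

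1. APPROXIMATE $X_P$ for pooled circuits can be solved in time $\exp(O(2^{8r^2}L^{13}/\varepsilon^2))$ (Theorem 5.9). Theorem 5.10 applies this to networks, ensembles, and circuits with symmetric gates.
2. Under ETH, it cannot be solved in time $\exp(o(L^2/\log^2L))$, even for $r=0$ and $\varepsilon=1/10$ (Theorem 6.1).
3. Under ETH, the exponent must grow polynomially in $1/\varepsilon$, even for circuits of constant treewidth with two majority gates (Theorem 6.2).
4. The exact problems $X_P$ and $X_O$ are NP-hard for OBDDs of width five (Theorem 6.3).

Thus, for fixed $r$ and fixed $\varepsilon\le1/10$, the complexity is $\exp(L^{\Theta(1)})$ and superpolynomial under ETH. We do not determine the exact power of $L$.

Two lines of earlier work are close to our algorithm. Dynamic programs that keep one representative per rounded table give approximation schemes for Bayesian networks and influence diagrams (de Campos 2011; Mauá, de Campos, and Zaffalon 2012). We use the same outer structure. Their running time is exponential in the table size, which here is at least $N$.

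Stochastic combinatorial optimization treats functions of sums of independent variables. The schemes of Li and Deshpande (2011) and Li and Yuan (2013) assume a regular utility function or relax a threshold on the sum. De (2018) keeps a single threshold exact for restricted families of summands. Our read-out is unrestricted, and our summands may depend on each other through the circuit.

## 5 Algorithmic Results

Fix a pooled circuit $(D,G,\omega,\varphi)$. After replacing $\varphi$ by $1-\varphi$ if necessary, we may assume that precision refers to class $1$. Lemmas 5.2–5.5 construct the sketches. Lemmas 5.6–5.8 use them to evaluate all partial examples approximately with few states.

For $u,u'\in\mathbb R^G$, the product $uu'$ denotes convolution, which is commutative. We write $[z]$ for the point mass at $z\in G$, so an empty product is $[0]$. A product of distributions is the distribution of the corresponding independent sum. Define the seminorm

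$$\|u\|_\varphi=\max_{t\in G}\Big|\sum_{z\in G}u(z)\varphi(t+z)\Big|.$$

Let $H$ denote entropy with natural logarithms. For distributions $a$ and $\nu$, put $I(a\mid\nu)=H(a\nu)-H(\nu)$.

**Observation 5.1.** *Let $u,u'\in\mathbb R^G$, $z\in G$, and let $a,\nu,\lambda$ be distributions. Then:*

1. *$\|[z]u\|_\varphi=\|u\|_\varphi$ and $\|u'u\|_\varphi\le\|u'\|_1\|u\|_\varphi$.*
2. *$0\le I(a\mid\nu\lambda)\le I(a\mid\nu)$.*
3. *$I(a^k\mid\nu)\le k\,I(a\mid\nu)$ for every integer $k\ge1$.*
4. *$\mathbb E_{Y\sim a}\|\nu[Y]-\nu a\|_1\le\sqrt{2I(a\mid\nu)}$.*

*Proof.* Part 1 follows from the definition and the triangle inequality. For independent $Y\sim a$ and $V\sim\nu$, the quantity $I(a\mid\nu)$ is the mutual information between $Y$ and $Y+V$. Part 2 is therefore the data processing inequality. Part 3, due to Kaimanovich and Vershik (1983), follows from part 2 and $I(a^k\mid\nu)=\sum_{j=0}^{k-1}I(a\mid\nu a^j)$. Finally, $I(a\mid\nu)=\mathbb E_Y\,\mathrm{KL}(\nu[Y]\,\|\,\nu a)$, so part 4 follows from the inequalities of Pinsker and Jensen. □

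For the rest of this section, set

$$J=\lceil\log_2n\rceil,\qquad s=2\lceil\log_2N\rceil,\qquad C=6(s+1),\qquad \Lambda=(4J+1)(8C^2s+1).$$

Note that $\Lambda=O(\log n\log^3N)$.

A distribution on a finite group has no mean, so we first need a substitute. A *signed sum* of group elements is a combination with coefficients in $\{-1,0,1\}$. Let $Y,Y_1,Y_1',\dots,Y_s,Y_s'$ be independent samples of a distribution. We call $z\in G$ a *centre* of the distribution if, with probability at least $1/2$, the element $z-Y$ is a signed sum of $Y_1-Y_1',\dots,Y_s-Y_s'$.

Informally, the next lemma says that a summand which adds little entropy acts like a shift by its centre. The same centre works for every $\nu$.

**Lemma 5.2.** *Every distribution has a centre, and one can be found with $N^{O(s)}$ arithmetic operations. If $z$ is a centre of $a^k$, then every distribution $\nu$ satisfies*

$$\|\nu([z]-a^k)\|_1\le C\sqrt{k\,I(a\mid\nu)}.$$

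*Proof.* For existence we use the standard argument with dissociated sets (Tao and Vu 2006). Take $s+1$ independent differences $Y_j-Y_j'$ for $j=0,\dots,s$. Choose a maximal subfamily whose subset sums are all distinct. It has at most $\log_2N$ members. Adding any other member creates two equal subset sums, exactly one of which uses that member. So every other member is a signed sum of the subfamily.

By symmetry, $Y_0-Y_0'$ is a signed sum of the other $s$ differences with probability at least $1-\log_2N/(s+1)\ge1/2$. By averaging, some value of $Y_0$ is a centre. We can find one by enumerating all candidates, samples, and signs.

Now let $z$ be a centre of $a^k$, and draw all samples from $a^k$. The function $\mathrm{dist}(x,y)=\|\nu[x]-\nu[y]\|_1$ is a translation-invariant pseudometric. Put $\psi(x)=\mathbb E\,\mathrm{dist}(x,Y)$ and $\bar\psi=\mathbb E\,\psi(Y)$. On the event in the definition of a centre,

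$$\psi(z)\le\mathrm{dist}(z,Y)+\psi(Y)\le\sum_{j=1}^s\mathrm{dist}(Y_j,Y_j')+\psi(Y).$$

The right-hand side is nonnegative and has expectation $(s+1)\bar\psi$. The event has probability at least $1/2$, so $\psi(z)\le2(s+1)\bar\psi$.

Parts 3 and 4 of Observation 5.1 and the triangle inequality give $\bar\psi\le2\sqrt{2kI(a\mid\nu)}$. The lemma follows because $\|\nu([z]-a^k)\|_1\le\psi(z)$ and $4\sqrt2<6$. □

We call distributions $a$ and $b$ *$\rho$-similar* if, for every $j\in\{0,\dots,J\}$, the powers $a^{2^j}$ and $b^{2^j}$ have a common centre and satisfy $\|a^{2^j}-b^{2^j}\|_\varphi\le\rho$.

We next bound the effect of replacing one summand by a similar one. The bound must be linear in the entropy increments, since their square roots can have a large sum. We achieve this by splitting the other summands into two parts and applying Lemma 5.2 to each.

**Lemma 5.3.** *Let $a$ and $b$ be $\rho$-similar, let $\nu$ and $\nu'$ be distributions, and put*

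$$\theta=2^{-J}+C^2\big(I(a\mid\nu)+I(b\mid\nu)+I(a\mid\nu')+I(b\mid\nu')\big).$$

*Then $\|\nu\nu'(a-b)\|_\varphi\le(4J+1)\rho\theta$.*

*Proof.* Let $\Delta_j=a^{2^j}-b^{2^j}$ and $p_j=(a^{2^j}+b^{2^j})/2$, and let $z_j$ be a common centre of the two powers. By commutativity, $p_j\Delta_j=\Delta_{j+1}/2$. By Lemma 5.2,

$$\|\kappa([z_j]-p_j)\|_1\le\sqrt{2^j\theta}\qquad\text{for }\kappa\in\{\nu,\nu'\}.$$

Write $[z_j]\Delta_j=\Delta_{j+1}/2+([z_j]-p_j)\Delta_j$ and apply Observation 5.1(1). For $j<J$, for $\kappa\in\{\nu,\nu'\}$, and for every distribution $\lambda$, we obtain

$$\|\kappa\lambda\Delta_j\|_\varphi\le\tfrac12\|\kappa\lambda\Delta_{j+1}\|_\varphi+\sqrt{2^j\theta}\,\|\lambda\Delta_j\|_\varphi.\tag{1}$$

We first show by downward induction on $j$ that

$$\|\nu'\Delta_j\|_\varphi\le4\rho\sqrt{2^j\theta}.\tag{2}$$

For $j=J$, this holds because $\|\nu'\Delta_J\|_\varphi\le\rho$ and $2^J\theta\ge1$. For $j<J$, inequality (1) with $\kappa=\nu'$ and $\lambda=[0]$ gives the bound $(2\sqrt2+1)\rho\sqrt{2^j\theta}$, and $2\sqrt2+1<4$.

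Now apply (1) with $\kappa=\nu$ and $\lambda=\nu'$, insert (2), and divide by $2^j$:

$$2^{-j}\|\nu\nu'\Delta_j\|_\varphi\le2^{-(j+1)}\|\nu\nu'\Delta_{j+1}\|_\varphi+4\rho\theta.$$

Summing over $j<J$ gives $\|\nu\nu'\Delta_0\|_\varphi\le2^{-J}\rho+4J\rho\theta\le(4J+1)\rho\theta$. □

The following lemma is the central inequality of the paper. Replacing up to $n$ summands multiplies the error by only a polylogarithmic factor.

**Lemma 5.4.** *Let $m\le n$, and let $a_i$ and $b_i$ be $\rho$-similar for every $i\in[m]$. Then*

$$\|a_1\cdots a_m-b_1\cdots b_m\|_\varphi\le\Lambda\rho.$$

*Proof.* For $A\subseteq[m]$ with complement $\bar A$, put

$$\nu_i^A=\prod_{j\in A,\,j<i}b_j\prod_{j\in A,\,j>i}a_j.$$

Replacing the factors one at a time gives, for every $A$,

$$a_1\cdots a_m-b_1\cdots b_m=\sum_{i=1}^m\nu_i^A\,\nu_i^{\bar A}\,(a_i-b_i).\tag{3}$$

Let $t_i(A)=I(a_i\mid\prod_{j\in A,\,j>i}a_j)$. By Observation 5.1(2), $I(a_i\mid\nu_i^A)\le t_i(A)$. The sum of these quantities over $A$ telescopes:

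$$\sum_{i\in A}t_i(A)=H\Big(\prod_{j\in A}a_j\Big)\le\ln N\le s.$$

Choose $A$ uniformly at random. Since $t_i(A)$ does not depend on whether $i\in A$,

$$\mathbb E\sum_{i=1}^mI(a_i\mid\nu_i^A)\le\mathbb E\sum_{i=1}^mt_i(A)=2\,\mathbb E\sum_{i\in A}t_i(A)\le2s.$$

The same argument, using the factors $b_j$ with $j<i$, gives $\mathbb E\sum_iI(b_i\mid\nu_i^A)\le2s$. Both bounds also hold for $\bar A$. Hence there is a set $A$ for which the four sums total at most $8s$.

For this $A$, apply Lemma 5.3 to each term of (3). The resulting values of $\theta$ sum to at most $m2^{-J}+8C^2s\le1+8C^2s$. □

We obtain short sketches by replacing each power with a small sample, as in the sparse approximation argument of Lipton, Markakis, and Mehta (2003).

**Lemma 5.5.** *For $\xi\in(0,1)$, one can assign a sketch to every distribution on $G$ such that the following holds, where $B=O(\log^3n\log^8N/\xi^2)$.*

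1. *There are at most $2^B$ sketches, and a sketch can be computed with $2^B$ arithmetic operations.*
2. *If $m\le n$ and $a_i,b_i$ have the same sketch for every $i\in[m]$, then $\|\prod_ia_i-\prod_ib_i\|_\varphi\le\xi$.*

*Proof.* Put $\rho=\xi/\Lambda$, and choose an integer $p>2\ln(2N)/\rho^2$ with $p=O(\log N/\rho^2)$. Draw $p$ independent samples from a distribution. Apply Hoeffding's inequality to each of the $N$ translates of $\varphi$. The empirical distribution is at $\|\cdot\|_\varphi$-distance more than $\rho/2$ with probability at most $2N\exp(-p\rho^2/2)<1$. So some tuple in $G^p$ has an empirical distribution within distance $\rho/2$.

Fix orders on $G$ and $G^p$. For each $j\in\{0,\dots,J\}$, the sketch of $a$ records the first centre of $a^{2^j}$ and the first such tuple for $a^{2^j}$. We find both by exhaustive search.

There are at most $N^{(J+1)(p+1)}$ sketches, which gives part 1. Distributions with equal sketches are $\rho$-similar, so part 2 follows from Lemma 5.4. □

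We now turn to the circuit. The algorithm incurs an error at each level of a layout, so it needs a shallow one. The next lemma is the directed form of a result of Courcelle and Kanté (2007).

**Lemma 5.6.** *A layout of width $r$ can be turned in polynomial time into one of width at most $2r$ and height $O(\log n)$.*

*Proof.* Call a set a *piece* if it is $X_u$, or $X_u\setminus X_{u'}$ for a proper descendant $u'$ of $u$. By symmetry and submodularity, $\mathrm{cr}$ is at most $2r$ on every piece. We split pieces of size $m\ge2$ recursively.

For a piece $X_u$, repeatedly descend to a larger child until reaching a node $y$ with $|X_y|\le2m/3$. Then $|X_y|>m/3$. Split the piece into $X_y$ and $X_u\setminus X_y$.

For a piece $X_u\setminus X_{u'}$, let $y$ be the last node on the path from $u$ to $u'$ with $|X_u\setminus X_y|\le m/2$. Let $y'$ be the next node on this path and $y''$ its sibling. Split the piece into $X_u\setminus X_y$, $X_{y'}\setminus X_{u'}$, and $X_{y''}$, omitting empty parts. The first two parts have size at most $m/2$. Split the third as in the first case unless it is a singleton.

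In both cases, three levels of binary splits reduce the size to at most $2m/3$. □

Fix such a layout, and let $d=O(\log n)$ be its height. We will give each node $v$ a set $Q_v$ of states. A *profile* at $v$ is a map $\mu:Q_v\to\mathbb N^G$. An inner node $v$ with children $v_1,v_2$ will also have a relation $R_v\subseteq Q_v\times Q_{v_1}\times Q_{v_2}$. It combines profiles at the children by

$$(\mu_1\otimes\mu_2)(q)=\sum_{(q,q_1,q_2)\in R_v}\mu_1(q_1)\,\mu_2(q_2).$$

Profiles count completions, which is the role of the featuristic functions of Ordyniak, Rychlicki, and Szeider (2026). Their construction is a standard dynamic program over a layout.

**Lemma 5.7.** *In time $2^{O(r^2)}(nN)^{O(1)}$, one can compute sets $Q_v$ of size at most $2^{8r^2}$ and relations $R_v$ such that every partial example $\tau$ has profiles $\mu_v^\tau$ with the following properties.*

1. *A leaf profile depends only on the value of $\tau$ at that leaf, if the leaf is a feature, and is fixed otherwise. All leaf profiles can be computed within the same time.*
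2. *At an inner node, $\mu_v^\tau=\mu_{v_1}^\tau\otimes\mu_{v_2}^\tau$.*
3. *For all $v$ and $q$, we have $\|\mu_v^\tau(q)\|_1\le2^n$.*
4. *The root has one state. The entry $z$ of its vector is the number of completions of $\tau$ with pooled sum $z$.*

*Proof.* Let $Y\subseteq V(D)$. The *signal* of a valuation $\beta:Y\to\{0,1\}$ is the set of pairs $(g,t)$ such that $g\notin Y$ has an in-neighbour $g'\in Y$ with $\beta(g')=t$.

For each $t$, the gates occurring with $t$ form the union of the supports of some rows of $A[Y,\bar Y]$. This union is determined by the span of those rows. A binary space of dimension $k$ has at most $2^{k^2}$ subspaces. So there are at most $2^{2k^2}$ signals if the matrix has rank $k$. We can list them by processing the gates of $Y$ one at a time and keeping the distinct partial unions.

A state at $v$ is a pair $(Z^-,Z^+)$, where $Z^-$ is the signal of a valuation of $\bar X_v$ and $Z^+$ is the signal of a valuation of $X_v$. The two ranks sum to at most $2r$, so $|Q_v|\le2^{8r^2}$.

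A valuation $\beta$ of $X_v$, together with $Z^-$, determines the set of values entering each gate of $X_v$. This set determines the output of an AND, OR, or NOT gate. Call $\beta$ *consistent with $Z^-$* if it gives each such gate that output and agrees with $\tau$ on the fixed features in $X_v$. Define

$$\mu_v^\tau(Z^-,Z^+)=\sum_\beta\Big[\sum_{g\in X_v}\beta(g)\,\omega(g)\Big],$$

where $\beta$ ranges over the valuations of $X_v$ that are consistent with $Z^-$ and have signal $Z^+$. Parts 1 and 3 are immediate. At the root both signals are empty. Since $D$ is acyclic, the consistent valuations there correspond bijectively to the completions of $\tau$. This gives part 4.

Write $Z|_Y$ for the pairs of $Z$ whose gate lies in $Y$. Let $R_v$ contain the triples of states satisfying

$$Z^+=(Z_1^+\cup Z_2^+)|_{\bar X_v},\qquad Z_1^-=(Z^-\cup Z_2^+)|_{X_{v_1}},\qquad Z_2^-=(Z^-\cup Z_1^+)|_{X_{v_2}}.$$

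Given $Z^-$, a valuation $\beta=(\beta_1,\beta_2)$ of $X_v$ determines the signals $Z_1^+$ and $Z_2^+$, and hence exactly one such triple. It is consistent with $Z^-$ if and only if each $\beta_i$ is consistent with $Z_i^-$. This gives part 2. □

For a root profile with vector $U$, define $\mathrm{pr}(U)=\sum_zU(z)\varphi(z)/\|U\|_1$, with $\mathrm{pr}(0)=0$. For the root profile of $\tau$, this is the precision of $\tau$.

A node can have exponentially many profiles. The next lemma shows that quasi-polynomially many representatives suffice for all partial examples simultaneously. Put

$$T=\exp\big(O(2^{8r^2}L^{13}/\varepsilon^2)\big).$$

**Lemma 5.8.** *In time $T$, one can compute sets $P_v$ of profiles and maps $\pi_v:P_{v_1}\times P_{v_2}\to P_v$ with the following property. For a partial example $\tau$, let $\tilde\mu_v=\mu_v^\tau$ at leaves and $\tilde\mu_v=\pi_v(\tilde\mu_{v_1},\tilde\mu_{v_2})$ at inner nodes. Then $\mathrm{pr}(\tilde\mu_{\mathrm{root}})$ is within $\varepsilon/2$ of the precision of $\tau$.*

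*Proof.* Put $\xi=\varepsilon/(4d)$ and $\eta=\xi/(4n)$. The *signature* of a profile $\mu$ records, for each state $q$, whether $\mu(q)=0$. If $\mu(q)\ne0$, it also records $\lfloor\log_{1+\eta}\|\mu(q)\|_1\rfloor$ and the sketch of $\mu(q)/\|\mu(q)\|_1$ from Lemma 5.5.

At a leaf, let $P_v$ contain its at most three profiles. At an inner node, form $\mu_1\otimes\mu_2$ for all $\mu_1\in P_{v_1}$ and $\mu_2\in P_{v_2}$. Keep one result for each signature that occurs, and let $\pi_v(\mu_1,\mu_2)$ be the kept profile with the signature of $\mu_1\otimes\mu_2$.

By induction, every kept profile is the exact profile of some partial example. Its vectors therefore have norm at most $2^n$. Thus all numbers, including those in the convolution powers, have polynomial bit length, and each rounded logarithm takes $O(n^2/\xi)$ values. By Lemma 5.5, the number of signatures and the running time are bounded by $T$.

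To bound the error, fix $\tau$. For $0\le\ell\le d$, let $V_\ell$ consist of the nodes at depth $\ell$ and the leaves at smaller depth. Place $\tilde\mu_v$ at each $v\in V_\ell$ and evaluate $\otimes$ exactly above these nodes. Let $U_\ell$ be the resulting root vector. Then $U_0$ is the vector of $\tilde\mu_{\mathrm{root}}$, and $U_d$ is the exact root vector of $\tau$. It suffices to show that $|\mathrm{pr}(U_\ell)-\mathrm{pr}(U_{\ell+1})|\le2\xi$.

We obtain $U_{\ell+1}$ from $U_\ell$ by replacing $\tilde\mu_v$ with $\tilde\mu_{v_1}\otimes\tilde\mu_{v_2}$ at each inner node $v\in V_\ell$. Each replacement preserves the signature. Expanding the recurrence above $V_\ell$ writes both root vectors in the form

$$\sum_{\mathbf q}k_{\mathbf q}\prod_{v\in V_\ell}\mu_v(q_v).$$

Here $\mathbf q=(q_v)$ assigns states to $V_\ell$, and the coefficients $k_{\mathbf q}\in\mathbb N$ do not depend on the profiles $\mu_v$ placed there. The same terms vanish in both sums. If all terms vanish, we are done. Otherwise, normalizing each factor of the remaining terms gives

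$$\frac{U_\ell}{\|U_\ell\|_1}=\sum_{\mathbf q}\alpha_{\mathbf q}A_{\mathbf q},\qquad\frac{U_{\ell+1}}{\|U_{\ell+1}\|_1}=\sum_{\mathbf q}\alpha'_{\mathbf q}A'_{\mathbf q},$$

where $\alpha$ and $\alpha'$ are probability vectors. Each of $A_{\mathbf q}$ and $A'_{\mathbf q}$ is a product of at most $n$ distributions, and corresponding factors have equal sketches. Lemma 5.5 gives $\|A_{\mathbf q}-A'_{\mathbf q}\|_\varphi\le\xi$.

Before normalization, the masses of corresponding terms agree within a factor $(1+\eta)^n$. Hence $\alpha_{\mathbf q}$ and $\alpha'_{\mathbf q}$ agree within a factor $(1+\eta)^{2n}\le\exp(\xi/2)\le1+\xi$. Therefore

$$|\mathrm{pr}(U_\ell)-\mathrm{pr}(U_{\ell+1})|\le\xi+\|\alpha-\alpha'\|_1\le2\xi.\qquad\square$$

We can now prove the meta-theorem. Suppose that each feature has a nonempty list of allowed values from $\{0,1,*\}$. Call a partial example *allowed* if it respects these lists.

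**Theorem 5.9.** *Given a pooled circuit of rank-width $r$, lists of allowed values, and $\varepsilon\in(0,1)$, a deterministic algorithm running in time*

$$\exp\big(O(2^{8r^2}\log^{13}(nN)/\varepsilon^2)\big)$$

*computes, for every attainable size $k$, an allowed partial example of size $k$ whose precision is within $\varepsilon$ of the best among those of size $k$. In particular, APPROXIMATE $X_P$ can be solved in this time for every $X\in\{\mathrm{LAXP},\mathrm{GAXP},\mathrm{GCXP}\}$.*

*Proof.* Compute an optimal layout and apply Lemmas 5.6–5.8. For each node $v$, each $\mu\in P_v$, and each $k$, store one allowed assignment of size $k$ to the features in $X_v$ that yields $\tilde\mu_v=\mu$, if one exists. These tables are filled from the leaves upwards by combining pairs of entries through $\pi_v$.

For each $k$, let $\tau_k$ be the root entry of size $k$ that maximizes $\mathrm{pr}(\mu)$. Apply Lemma 5.8 to $\tau_k$ and to an optimal allowed partial example of size $k$. Their precisions differ by at most $\varepsilon$.

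For local explanations of $e$, give feature $f$ the list $\{e(f),*\}$. For global explanations, allow all values. Compute the exact precision of each $\tau_k$ using Lemma 5.7. Return the smallest one with precision at least $\gamma-\varepsilon$, and report that no explanation exists if there is none. If an explanation of size $k$ exists for $\gamma$, then $\tau_k$ qualifies. □

The same method accommodates correlated features. Fix a gate $g$ and omit the valuation $g=0$ from its leaf profiles. The root then counts only completions that satisfy $g$. The proof of Lemma 5.8 is unchanged, so the theorem also holds when precision is conditioned on $g$. A partial example with no such completion is given precision $0$.

**Theorem 5.10.** *APPROXIMATE $X_P$ can be solved as follows.*

1. *Consider a neural network on $n$ features whose inputs enter only through a first layer of $h$ neurons with $b$-bit integer weights. For any depth and any activations, the time is $\exp(O((h(b+\log n))^{13}/\varepsilon^2))$ times the cost of evaluating the network from its first-layer sums.*
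2. *Consider an ensemble of any number of models that classifies by thresholding a sum of integer votes of polylogarithmic bit length. Join two features if they occur in a common member. If this graph has bounded treewidth, the time is quasi-polynomial for every fixed $\varepsilon$.*
3. *For a circuit of rank-width $r$ with $n$ gates, of which $h$ are symmetric gates in arbitrary positions, the time is $\exp(2^{O(r^2+h+1)}\log^{13}n/\varepsilon^2)$.*

*Proof.* For part 1, let $D$ consist of the features alone, so $r=0$. Take $G=\mathbb Z_q^h$ with $q=2^{b+1}n+1$, and let $\omega(f)$ be the vector of first-layer weights of $f$. The pooled sum determines all first-layer sums as integers. We tabulate $\varphi$ by evaluating the rest of the network.

For part 2, let $t$ be the treewidth. The features of a member form a clique, so they lie in one bag. Add a NOT gate for each feature. For each nonconstant member and each assignment to its features, add an AND gate that recognizes the assignment. Its weight is the member's vote on that assignment, and all other gates have weight $0$. Constant votes are absorbed into the threshold.

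To decompose this circuit, put each NOT gate into the bags of its feature and attach one new bag for each AND gate. The treewidth is at most $2t+2$. A cyclic group of quasi-polynomial order represents the total vote without overflow.

For part 3, delete the arcs entering the symmetric gates and treat these gates as new features. This sets columns of the adjacency matrix to zero, so it does not increase the rank-width. Use $G=\mathbb Z_{n+1}^h\times\mathbb Z_2^{h+1}$ to record the number of true former in-neighbours of each symmetric gate, the values of the new features, and the output.

Let $\varphi$ accept if every new feature has the value prescribed by its count and the output is the desired class. By acyclicity, each original example has exactly one assignment to the new features that satisfies these prescriptions. If the new features must stay free, every precision is therefore multiplied by exactly $2^{-h}$. Apply Theorem 5.9 with slack $2^{-h}\varepsilon$. □

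## 6 Hardness Results

Each reduction below produces a model, an example $e$ of class $1$, and a size bound. In a yes-instance, the explanation is a restriction of $e$. In a no-instance, every partial example within the size bound fails. Each reduction thus covers all three explanation types, with class $0$ for GCXP.

We use two standard consequences of ETH (Impagliazzo, Paturi, and Zane 2001). Satisfiability cannot be decided in time $2^{o(m)}$ for CNF formulas whose incidence graph has $m$ vertices and maximum degree three. VERTEX COVER cannot be decided in time $2^{o(m)}$ for graphs with $m$ vertices and edges in total.

We first show that quasi-polynomial time is needed for a single neuron with a tabulated activation.

**Theorem 6.1.** *Under ETH, APPROXIMATE $X_P$ for pooled circuits cannot be solved in time $\exp(o(L^2/\log^2L))$. This holds even if $D$ has no arcs, $G$ is cyclic, $\gamma=9/10$, and $\varepsilon=1/10$.*

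*Proof.* Take a formula as above, and put $t=\lceil\sqrt m\rceil$ and $k=10t+10$. We compute a harmonious colouring of the incidence graph, a device used for lower bounds by Agrawal et al. (2017). Colour the vertices greedily with $k$ colours, maintaining three conditions:

- every colour class has at most $t$ vertices;
- distinct vertices at distance at most two have different colours;
- at most one edge joins any two classes.

For a new vertex, these conditions exclude at most $t$, $9$, and $9t$ colours, respectively. So a colour is always available.

An *option* for a class selects a truth value for each variable vertex in it, and a satisfying assignment to the variables of each clause vertex in it. Each class has between $1$ and $7^t$ options. For an option $o$ of class $i$, let $\ell_j(o)$ be the value that $o$ gives to the variable of the edge between classes $i$ and $j$. Put $\ell_j(o)=0$ if there is no such edge. The formula is satisfiable if and only if there are options $o_1,\dots,o_k$, one per class, with $\ell_j(o_i)=\ell_i(o_j)$ for all $i,j$.

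Create one feature for each option, giving $n\le k7^t$ features. For an option $o$ of class $i$, define $y(o)\in\{-1,0,1\}^k$ by $y(o)_j=\ell_j(o)$ for $j\ge i$ and $y(o)_j=-\ell_j(o)$ for $j<i$. Given an example, let $u_i$ count the true features of class $i$, and let $y$ be the sum of $y(o)$ over all true features. The model accepts if and only if

$$u\in\{0,1\}^k\qquad\text{and}\qquad u\cdot y=0.$$

This is a function of one integer sum. Let $B=2k+1$, and give an option $o$ of class $i$ the weight

$$1+(n+1)\Big(B^{i-1}+\sum_{j=1}^ky(o)_jB^{k+j-1}\Big).$$

The sum modulo $n+1$ is the number of true features. If this exceeds $k$, the model rejects. Otherwise all entries of $u$ and $y$ lie in $\{-k,\dots,k\}$ and can be read off in balanced base $B$. A cyclic group of order $2^{\Theta(k\log k)}$ represents the sum without overflow, so $L=\Theta(k\log k)$.

Let $e$ be the all-zero example, which is accepted, and let the size bound be $n-k$. Suppose that one option $o_i$ of each class is free and all other features are fixed to $0$. Then $u$ is uniform on $\{0,1\}^k$, and

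$$u\cdot y=\sum_{i<j}\big(\ell_j(o_i)-\ell_i(o_j)\big)u_iu_j.\tag{4}$$

If the formula is satisfiable, we can make all coefficients zero and obtain precision $1$.

If the formula is unsatisfiable, consider a partial example with at least $k$ free features. If two of them belong to one class, both are true with probability $1/4$, and the model then rejects. Otherwise each class has exactly one free feature. If some feature is fixed to $1$, the model rejects with probability at least $1/2$.

In the remaining case, (4) applies and some monomial $u_iu_j$ has a nonzero coefficient. For every setting of the other coordinates, (4) is nonzero for at least one of the four values of $(u_i,u_j)$. Thus the precision is at most $3/4$ in all cases.

Since $3/4<\gamma-\varepsilon$, an algorithm for APPROXIMATE $X_P$ returns an explanation of size at most $n-k$ exactly when the formula is satisfiable. The excluded running time would decide this in time $2^{o(k^2)}=2^{o(m)}$. □

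The remaining reductions use a standard way to protect randomness from being fixed. For a size bound $k$, a *coin* is the parity of $k+1$ fresh features. Under every partial example of size at most $k$, the coins are uniform and independent of each other and of all other features.

**Theorem 6.2.** *For circuits of constant treewidth with two majority gates, $X_P$ is NP-hard even for $\gamma=1$. Under ETH, APPROXIMATE $X_P$ for these circuits cannot be solved in time $\exp(\varepsilon^{-\alpha}\log^{O(1)}n)$ for any constant $\alpha<1/2$.*

*Proof.* Take an instance of VERTEX COVER and subdivide every edge twice. This raises the vertex cover number by exactly the number of original edges (Poljak 1974). Let the new graph have $m\ge2$ vertices, and let $k$ be the adjusted bound. Number the original vertices consecutively from $1$. Give each subdivision vertex the number of its original neighbour.

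For each vertex $v$, create a feature $x_v$. Call $v$ *active* if $x_v$ and $\lceil\log_2m\rceil$ private coins are all true. The circuit rejects in exactly two situations:

- two adjacent subdivision vertices are active;
- exactly one original vertex and exactly one subdivision vertex are active, and they have the same number.

Thus it accepts if the active vertices form an independent set, and it rejects if they are exactly the ends of an edge.

Two majority gates with the same in-neighbours test equality of the numbers. An original vertex numbered $i$ supplies $i$ copies of its activity bit. A subdivision vertex numbered $i$ supplies $i$ negated copies. Each copy is a separate one-input gate. The thresholds are $S$ and $S+1$, where $S$ is the sum of the numbers of all subdivision vertices. The numbers of the two active vertices agree exactly when the count is $S$.

All other tests scan the activity bits with constant memory, reading the two subdivision vertices of each edge consecutively. Coins are computed by chains of parity circuits. After deleting the two majority gates, the copies are pendant vertices and the circuit has constant treewidth. Hence the whole circuit has constant treewidth.

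Let $e$ be the all-zero example. Fixing $x_v=0$ on a vertex cover gives precision $1$. If there is no vertex cover of size at most $k$, every partial example of size at most $k$ leaves the features of both ends of some edge free. Exactly these two vertices are active with probability at least

$$\Big(\frac1{4m}\Big)^2\Big(1-\frac1m\Big)^m\ge\frac1{64m^2}.$$

This proves NP-hardness. With $\varepsilon=1/(65m^2)$, the excluded running time would be $2^{o(m)}$. □

Theorem 4 of Ordyniak et al. (2024, arXiv version) states that the case $\gamma=1$ is fixed-parameter tractable by rank-width for a constant number of majority gates. By Theorem 6.2, this cannot hold for unbounded fan-in unless P = NP. Their formula measures set sizes under a universal set quantifier, whereas the logic it relies on (Bergougnoux, Dreier, and Jaffke 2023) is existential. Their applications to ensembles are unaffected, since there the fan-in is bounded by the parameter and ordinary monadic second-order logic suffices. Theorem 5.10(3) shows that the full circuit class becomes solvable in quasi-polynomial time once a constant slack is allowed.

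Finally, we show that exact thresholds cause hardness without any majority gates. By contrast, the case $\gamma=1$ is fixed-parameter tractable by OBDD width (Ordyniak et al. 2024). The use of two competing products is similar to the reductions of de Campos (2011) for Bayesian networks.

**Theorem 6.3.** *The problems $X_P$ and $X_O$ are NP-hard for OBDDs of width five.*

*Proof.* PRODUCT PARTITION asks whether positive integers $a_1,\dots,a_m$ admit a set $S\subseteq[m]$ with $\prod_{i\in S}a_i=\prod_{i\notin S}a_i$. It is NP-hard (Ng et al. 2010). We may assume that $\prod_ia_i=P^2$ for an integer $P$, since otherwise the answer is no. Let $b$ be the least integer with $2^b>\max_ia_i$, and put

$$\ell=bm+m+2,\qquad k=m\ell,\qquad\zeta=2^{-bm-1}.$$

Between operations, the OBDD is on track $0$, on track $1$, or in an absorbing state $\top$. A coin chooses the initial track. Round $i\in[m]$ has three steps.

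1. Read a block of $\ell$ fresh features, and swap the tracks if all are true.
2. Read a $b$-bit number from $b$ coins. A run on track $1$ moves to $\top$ unless the number is less than $a_i$.
3. Read another such number. A run on track $0$ moves to $\top$ unless the number is less than $1$.

The OBDD then reads $k$ dummy features and accepts exactly in state $\top$.

Step 1 needs $\top$ and two states per track. In steps 2 and 3, we compare from the most significant bit. We need $\top$, the other track, the state "already smaller", and two states "equal so far" that store the partial parity of the current coin. So the width is five.

Let $e$ make all block features, dummy features, and coins true. It is accepted in the first round.

Condition on the outcomes of all swaps. Let $S$ be the set of rounds $i$ such that an odd number of swaps occurs in rounds $1,\dots,i$. Every $S\subseteq[m]$ arises from exactly one sequence of outcomes. Under a partial example of size at most $k$, the conditional probability of rejection is

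$$\zeta\Big(\prod_{i\in S}a_i+\prod_{i\notin S}a_i\Big).$$

This equals $2P\zeta$ if $S$ is a solution. Otherwise it is at least $(2P+1)\zeta$, by the inequality of arithmetic and geometric means and integrality. Put $\gamma=1-(2P+\tfrac12)\zeta$. This lies in $(0,1)$ because $2P\le P^2+1\le2^{bm}$. In a no-instance, every partial example of size at most $k$ has precision below $\gamma$.

In a yes-instance, fix to $1$ the blocks at which a solution requires a swap. Fix enough dummy features to reach size exactly $k$. An unintended swap occurs with probability at most $m2^{-\ell}\le\zeta/2$. This restriction of $e$ therefore has precision at least $\gamma$.

For $X_O$, put $\delta=\lfloor(1-\gamma)2^{|F|-k}\rfloor$. The explanation just constructed has at most $\delta$ outliers. In a no-instance, a partial example of size $k'\le k$ has more than $(1-\gamma)2^{|F|-k'}\ge\delta$ outliers. □

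## 7 Conclusion

Bounded width does not make exact probabilistic explanations tractable. With a small slack in the threshold, it yields a quasi-polynomial algorithm, even when the model applies an arbitrary function to a pooled sum of polylogarithmic bit length. Under ETH, this running time cannot be made polynomial.

The exponent of our algorithm is too large for practical use, and the correct power of $L$ lies between $2$ and $13$. The lower bound of Theorem 6.1 uses a general read-out, so a polynomial-time scheme for a fixed number of majority gates remains possible. It is also open whether the sketches extend from abelian groups to commutative monoids, which would cover max-pooling, and whether the exact problem is hard for OBDDs of width three or four.

## References

Agrawal, A.; Lokshtanov, D.; Saurabh, S.; and Zehavi, M. 2017. Split Contraction: The Untold Story. *STACS*.

Arenas, M.; Barceló, P.; Romero, M.; and Subercaseaux, B. 2022. On Computing Probabilistic Explanations for Decision Trees. *NeurIPS*.

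Bergougnoux, B.; Dreier, J.; and Jaffke, L. 2023. A Logic-Based Algorithmic Meta-Theorem for Mim-Width. *SODA*.

Courcelle, B.; and Kanté, M. M. 2007. Graph Operations Characterizing Rank-Width and Balanced Graph Expressions. *WG*.

De, A. 2018. Boolean Function Analysis Meets Stochastic Optimization: An Approximation Scheme for Stochastic Knapsack. *SODA*.

de Campos, C. P. 2011. New Complexity Results for MAP in Bayesian Networks. *IJCAI*.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which Problems Have Strongly Exponential Complexity? *J. Comput. Syst. Sci.*, 63.

Izza, Y.; Huang, X.; Ignatiev, A.; Narodytska, N.; Cooper, M. C.; and Marques-Silva, J. 2023. On Computing Probabilistic Abductive Explanations. *Int. J. Approx. Reason.*, 159.

Kaimanovich, V. A.; and Vershik, A. M. 1983. Random Walks on Discrete Groups: Boundary and Entropy. *Ann. Probab.*, 11.

Kanté, M. M.; and Rao, M. 2013. The Rank-Width of Edge-Coloured Graphs. *Theory Comput. Syst.*, 52.

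Kozachinskiy, A. 2023. Inapproximability of Sufficient Reasons for Decision Trees. arXiv preprint.

Li, J.; and Deshpande, A. 2011. Maximizing Expected Utility for Stochastic Combinatorial Optimization Problems. *FOCS*.

Li, J.; and Yuan, W. 2013. Stochastic Combinatorial Optimization via Poisson Approximation. *STOC*.

Lipton, R. J.; Markakis, E.; and Mehta, A. 2003. Playing Large Games Using Simple Strategies. *EC*.

Mauá, D. D.; de Campos, C. P.; and Zaffalon, M. 2012. Solving Limited Memory Influence Diagrams. *J. Artif. Intell. Res.*, 44.

Ng, C. T.; Barketau, M. S.; Cheng, T. C. E.; and Kovalyov, M. Y. 2010. "Product Partition" and Related Problems of Scheduling and Systems Reliability: Computational Complexity and Approximation. *Eur. J. Oper. Res.*, 207.

Ordyniak, S.; Paesani, G.; Rychlicki, M.; and Szeider, S. 2024. Explaining Decisions in ML Models: A Parameterized Complexity Analysis. *KR*. arXiv:2407.15780.

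Ordyniak, S.; Rychlicki, M.; and Szeider, S. 2026. Computing Probabilistic Explanations for ML Models: Fixed-Parameter Algorithms.

Oum, S.; and Seymour, P. 2007. Testing Branch-Width. *J. Comb. Theory B*, 97.

Poljak, S. 1974. A Note on Stable Sets and Colorings of Graphs. *Comment. Math. Univ. Carolin.*, 15.

Subercaseaux, B.; Arenas, M.; and Meel, K. S. 2025. Probabilistic Explanations for Linear Models. arXiv:2501.00154.

Tao, T.; and Vu, V. 2006. *Additive Combinatorics*. Cambridge University Press.

Wäldchen, S.; Macdonald, J.; Hauch, S.; and Kutyniok, G. 2021. The Computational Complexity of Understanding Binary Classifier Decisions. *J. Artif. Intell. Res.*, 70.
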